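# Stable Equilibria of Biased Iterative Softmax and Critical Temperatures for Their Coexistence

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative softmax (ISM) is the renormalization dynamics used in self-organizing neural networks for assignment optimization. Tiňo (2007) analyzed its equilibria when all $N$ units are interchangeable. We give each unit its own temperature $T_i>0$ and its own real bias, and prove that at most $N+1$ equilibria can be stable, marginal cases included. The bound is attained for every $N\ge3$. To our knowledge, the sharp bound for arbitrary biases was previously known only for $N\le3$.

For a common temperature $T$ and $N\ge 3$, we also determine exactly when some bias produces at least $n$ linearly stable equilibria. For $2\le n\le N$, the condition is $T<1/2$ if $n=2$, $T<7/18$ if $n=3$, and $T<T_*(n-1)$ if $n\ge4$. Here $T_*(j)$ is the critical temperature of the unbiased ISM with $j$ units. For $n=N+1$, the condition is $1/N<T<T_*(N)$.

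## 1 Introduction

A self-organizing neural network (SONN) solves an assignment problem by alternately strengthening promising weights and renormalizing them with softmax. Kwok and Smith (2005) found that near a critical temperature the network moves intermittently among good solutions. They linked this behavior to the equilibria of the renormalization step, regarded as an autonomous system called iterative softmax (ISM).

Tiňo (2007) located the equilibria of ISM, gave sufficient conditions for their stability and instability, and approximated the critical temperature. The bifurcations were studied further in (Tiňo, 2009). The same equations describe the Curie–Weiss–Potts model in zero field, whose minima and transition temperatures are known exactly (Ellis and Wang, 1990; Cuff et al., 2012; Lee, 2022). The only possible stable states are the center of the simplex and one state in the direction of each vertex. This analysis rests on symmetry, which forces an equilibrium to have at most two distinct coordinate values.

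Much less is known when the units differ. For a bias acting on a single unit, the global minimizers of the free energy were found by Biskup, Chayes, and Crawford (2006). Külske and Meißner (2020) treated local minimizers under arbitrary biases for three units at a common temperature, and showed that there are at most four. Okahara and Kobayashi (2026) extended the bound of four to unequal temperatures. They did so in proving that a mixture of three Gaussians with a common covariance has at most four modes, and they raised the problem of sharp bounds for more components. For general $N$, the best published bound we know of applies to all such mixtures: there are at most $2^{\binom{N-1}{2}+1}(2N)^{N-1}$ nondegenerate critical points, and about half as many modes (Nguyen, 2026).

In this paper we obtain the sharp bound for ISM in every dimension $N\ge3$. For arbitrary positive unit temperatures and arbitrary biases there are at most $N+1$ stable equilibria (theorem 5.6). Each unit accounts for at most one, and the whole system has room for only one more. It follows that a mixture of $N$ Gaussians with identity covariance, nonzero orthogonal means and arbitrary weights has at most $N+1$ modes. For a common temperature, we then find the exact maximum over all biases of the number of linearly stable equilibria, at every temperature (theorem 6.2).

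We reduce the fixed point equations to scalar branches, as Okahara and Kobayashi (2026) do for three units. Their curvature estimate uses identities for two-point distributions, and so it needs exactly two competitors to the dominant unit. Our main new tool is a pair of Riccati inequalities (lemma 4.2), whose consequences can be summed over any number of competitors.

Section 2 explains how unequal units arise in SONN, and section 3 defines the model. Section 4 describes the fixed points, and section 5 counts the stable ones. Critical temperatures are derived in section 6. Section 7 summarizes the results and their scope.

## 2 Self-Organizing Neural Network with frozen learning rates

Let $w_1,\dots,w_N$ be the weights joining one SONN input to the $N$ outputs. When this input is presented, the weights are first updated by
$$w_i\leftarrow w_i+\eta_i(1-w_i).$$
We take the learning rates $\eta_i$ in $[0,1)$. They vanish outside the neighborhood of the winning output. Softmax at temperature $T$ is then applied, so the new weights are proportional to
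$$\exp\Big(\frac{w_i}{T_i}+h_i\Big),\qquad T_i=\frac{T}{1-\eta_i},\qquad h_i=\frac{\eta_i}{T}.$$
Thus the weight update gives each unit both a bias and a temperature of its own. The ISM of (Tiňo, 2007) is the case in which all rates are zero. We iterate the combined step with the rates held fixed. This is still an idealization, since the full algorithm varies both the presented input and the rates.

## 3 Biased iterative softmax

Fix $N\ge2$, temperatures $T_1,\dots,T_N>0$ and biases $h_1,\dots,h_N\in\mathbb R$. The *biased ISM* is the iteration $\mathbf w\mapsto\mathbf F(\mathbf w)$ on the open simplex $S^0_{N-1}=\{\mathbf w: w_i>0,\ \sum_i w_i=1\}$, where
$$F_i(\mathbf w)=\frac{\exp(w_i/T_i+h_i)}{\sum_j\exp(w_j/T_j+h_j)}.\tag{1}$$
Its fixed points, or equilibria, are the critical points on the simplex of the free energy
$$E(\mathbf w)=\sum_i\Big(w_i\ln w_i-h_iw_i-\frac{w_i^2}{2T_i}\Big).$$
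At a fixed point the Jacobian is
$$J=CA,\qquad C=\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^\top,\qquad A=\operatorname{diag}(1/T_i).\tag{2}$$
Let $\rho(J)$ be its spectral radius. We call the fixed point *stable* if $\rho(J)<1$ and *weakly stable* if $\rho(J)\le1$. Every Lyapunov stable fixed point is weakly stable, so a bound on weakly stable points needs no nondegeneracy assumption.

## 4 Fixed points of biased Iterative Softmax

For $\sigma\ge0$, let $X_-(\sigma)\le1\le X_+(\sigma)$ be the solutions of
$$x-1-\ln x=\sigma.$$
Up to a change of variables, these are the two real branches of the Lambert function (Corless et al., 1996). They are analytic for $\sigma>0$. With $x=X_\pm(\sigma)$,
$$X_\pm'=\frac{x}{x-1},\qquad X_\pm''=-\frac{X_\pm'}{(x-1)^2}.\tag{3}$$
So $X_+$ is concave and increases to $\infty$, while $X_-$ is convex and decreases to $0$. Series inversion at $x=1$ gives $X_\pm(\sigma)=\chi(\pm\sqrt{2\sigma})$, where $\chi(\zeta)=1+\zeta+\zeta^2/3+\cdots$ is analytic near $0$.

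Put
$$\Delta=X_+-X_-,\qquad Y=X_++X_-.$$
Then $\Delta$ is increasing and concave. The function $Y$ is analytic at $0$, with $Y(0)=2$ and $Y'(0)=4/3$.

Define the *offsets* $d_i=\ln T_i-h_i+c$, with $c$ chosen so that $\min_i d_i=0$. Every nonnegative vector with minimum zero is the offset vector of some bias. For $S\subseteq\{1,\dots,N\}$ and $s\ge0$, let
$$G_S(s)=\sum_{i\in S}T_iX_+(s+d_i)+\sum_{i\notin S}T_iX_-(s+d_i).$$

**Lemma 4.1** *The fixed points of (1) are exactly the vectors with $w_i=T_iX_+(s+d_i)$ for $i\in S$ and $w_i=T_iX_-(s+d_i)$ for $i\notin S$, where $s\ge0$ and $G_S(s)=1$. They are finite in number.*

Proof: A point of the simplex is fixed if and only if $w_i/T_i+h_i-\ln w_i$ does not depend on $i$. With $x_i=w_i/T_i$, this says that $x_i-1-\ln x_i=s+d_i$ for some $s$. Since one offset is zero, $s\ge0$. The normalization $\sum_i w_i=1$ reads $G_S(s)=1$.

Each $G_S$ is analytic as a function of $\sqrt s\in[0,\infty)$, and tends to $0$ or $\infty$ as $s\to\infty$. It therefore takes the value $1$ finitely often. *Q.E.D.*

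We write $G_0$ for $G_\emptyset$ and $G_k$ for $G_{\{k\}}$, so that
$$G_k(s)=G_0(s)+T_k\Delta(s+d_k).\tag{4}$$
We measure the curvature of these functions with the operator
$$\mathcal Lg=g''+g'=e^{-\sigma}(e^\sigma g')'.$$
Wherever $\mathcal Lg>0$, the function $e^\sigma g'$ is strictly increasing. Wherever $\mathcal Lg<0$, it is strictly decreasing.

Set $\psi_-=\mathcal LX_-$ and $\psi_+=-\mathcal LX_+$. By (3),
$$\psi_\pm(\sigma)=\frac{x^2(2-x)}{|x-1|^3},\qquad x=X_\pm(\sigma).$$
Hence $\psi_->0$ on $(0,\infty)$, and $\psi_+>0$ exactly on $(0,\sigma_*)$, where $\sigma_*=1-\ln2$. On these respective intervals define
$$\kappa_\pm=-\frac{\psi_\pm'}{\psi_\pm}=\frac{4-x}{(x-1)^2(2-x)}>0.\tag{5}$$
In particular, $\psi_-$ and $\psi_+$ are strictly decreasing there.

**Lemma 4.2** *Let $f(u)=\frac23\big(\max\{u-\frac{13}6,\,0\}\big)^2$. The function $\kappa_-$ is strictly decreasing, and*
$$-\kappa_-'>f(\kappa_-)\ \text{ on }(0,\infty),\qquad-\kappa_+'<f(\kappa_+)\ \text{ on }(0,\sigma_*).\tag{6}$$
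*Moreover, $\kappa_-<\kappa_+$ on $(0,\sigma_*)$.*

Proof: Write $a=x-1$, so that $a\in(-1,0)$ on the lower branch and $a\in(0,1)$ on the upper one. On either branch, (3) and (5) give
$$-\kappa'=\frac{2(1+a)(3-5a+a^2)}{a^4(1-a)^2},\qquad\kappa-\frac{13}6=\frac{18-6a-13a^2+13a^3}{6a^2(1-a)}.$$
The first formula shows that $\kappa_-'<0$. Expanding the two formulas, we obtain
$$\kappa'+\frac23\Big(\kappa-\frac{13}6\Big)^2=\frac{516+13a-338a^2+169a^3}{54\,a\,(1-a)^2}.\tag{7}$$

On the upper branch, $\kappa>3$ and the right side of (7) is positive. This proves the second inequality in (6).

On the lower branch, the first inequality is immediate if $\kappa\le13/6$. If $\kappa>13/6$, then $a>-0.99$, because $a\le-0.99$ gives $\kappa\le4/(0.99^2\cdot1.99)<13/6$. The numerator in (7) is then at least $516-520\cdot0.99>0$, and the denominator is negative. This completes the proof of (6).

The functions $(\kappa_\pm-13/6)^{-1}$ tend to $0$ as $\sigma\downarrow0$. By (6), the upper one has derivative less than $2/3$. The lower one has derivative greater than $2/3$ on the initial interval where $\kappa_->13/6$. Integration gives
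$$\kappa_-(\sigma)<\frac{13}6+\frac3{2\sigma}<\kappa_+(\sigma),$$
where the left inequality is trivial outside that initial interval. *Q.E.D.*

**Lemma 4.3** *Let $m=\mathcal LY=\psi_--\psi_+$. For real $d$, let $q_d(\sigma)=\psi_-(\sigma+d)/\psi_+(\sigma)$ on the interval $\max\{0,-d\}<\sigma<\sigma_*$.*

1. *For $d\ge0$, $q_d$ is strictly increasing.*
2. *$m>0$ on $(0,\infty)$.*
3. *For $d\ge0$, $m(\sigma+d)/\psi_+(\sigma)$ is strictly increasing on $0<\sigma<\sigma_*-d$.*
4. *$\Delta'/\psi_+$ is increasing on $(0,\sigma_*)$.*
5. *There is a function $\gamma$ on $(0,\sigma_*)$ such that $q_d''+\gamma q_d'>0$ for every real $d$.*

Proof: Let $\delta=\kappa_+(\sigma)-\kappa_-(\sigma+d)$, so that $q_d'=\delta q_d$.

1. For $d\ge0$, lemma 4.2 gives $\delta>0$.

2. Since $|X_\pm-1|\sim\sqrt{2\sigma}$, we have $q_0(\sigma)\to1$ as $\sigma\downarrow0$. By part 1, $q_0>1$ on $(0,\sigma_*)$. For $\sigma\ge\sigma_*$ we have $\psi_+\le0<\psi_-$.

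3. On $(0,\sigma_*)$ we have $-m'=\kappa_-\psi_--\kappa_+\psi_+<\kappa_-m$. The logarithmic derivative of the ratio therefore exceeds $\delta$, which is positive.

4. By (3), $-\Delta''/\Delta'$ is a convex combination of $(X_+-1)^{-2}$ and $(X_--1)^{-2}$. By (5), these are smaller than $\kappa_+$ and $\kappa_-$, respectively. Hence $-\Delta''/\Delta'<\kappa_+$, which is the claim.

5. The function $f$ is convex and differentiable, so (6) gives
$$\frac{q_d''}{q_d}=\delta^2+\delta'>f(\kappa_-(\sigma+d))-f(\kappa_+(\sigma))\ge-f'(\kappa_+(\sigma))\,\delta.$$
Take $\gamma=f'(\kappa_+)$. *Q.E.D.*

## 5 Fixed point stability in biased Iterative Softmax

The following criterion appears for three units in (Okahara and Kobayashi, 2026, lemma 8). We need it for all $N$, with the marginal cases included.

**Lemma 5.1** *The weakly stable fixed points of (1) are the following.*

1. *The point given by a root $s\ge0$ of $G_0=1$. There is at most one such root, and the point is stable if $s>0$.*
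2. *The points given by pairs $(k,s)$ with $1\le k\le N$, $s>0$, $G_k(s)=1$ and $G_k'(s)\ge0$. Such a point is stable if and only if $G_k'(s)>0$.*

Proof: Let $x_i=w_i/T_i$ and $v_i=w_i/\sqrt{T_i}$. The Jacobian (2) is similar to the positive semidefinite matrix
$$B=A^{1/2}CA^{1/2}=\operatorname{diag}(x_i)-\mathbf v\mathbf v^\top.$$
If all $x_i\le1$, then $\rho(B)\le\max_i x_i\le1$. Since $G_0$ is strictly decreasing, this gives case 1.

Suppose that $x_k>1$. If $x_i\ge1$ for some $i\ne k$, take a nonzero vector supported on $\{i,k\}$ and orthogonal to $\mathbf v$. Its Rayleigh quotient exceeds $1$. Weak stability therefore requires $x_i<1$ for all $i\ne k$, which means that the point comes from a root $s>0$ of $G_k=1$.

For such a point, $B\preceq\operatorname{diag}(x_i)$ shows that all eigenvalues but the largest are below $1$. So $1-\rho(B)$ has the sign of
$$\det(I-B)=\prod_i(1-x_i)\Big(1+\sum_i\frac{w_ix_i}{1-x_i}\Big)=\prod_i(1-x_i)\sum_i\frac{w_i}{1-x_i}.$$
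The product is negative, and by (3) the last sum equals $-G_k'(s)$. *Q.E.D.*

In case 2, $k$ is the only unit with $w_k>T_k$, and we call it the *leader*. The equilibrium $(k,s)$ is *outer* if $s$ is the largest root of $G_k=1$. All other weakly stable equilibria, including the leaderless one of case 1, are *inner*. By definition, each unit leads at most one outer equilibrium. We will show that two inner equilibria cannot coexist.

**Lemma 5.2** *If $(k,s)$ is inner, there is a "turning point" $t\ge s$ with*
$$G_k(t)\ge1,\qquad G_k'(t)=0,\qquad G_k''(t)\le0.$$
*At this point $t+d_k<\sigma_*$, and*
$$\mathcal LG_k(t)=\sum_{i\ne k}T_i\psi_-(t+d_i)-T_k\psi_+(t+d_k)\le0.\tag{8}$$

Proof: The nonconstant analytic function $G_k$ returns to the value $1$ after $s$, so its derivative is negative somewhere to the right of $s$. Put $t=\inf\{\sigma>s:G_k'(\sigma)<0\}$. Then $G_k'\ge0$ on $[s,t]$, and the first three properties follow. They imply (8), which forces $\psi_+(t+d_k)>0$. *Q.E.D.*

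**Lemma 5.3** *No unit leads two inner equilibria.*

Proof: Suppose that $(k,s)$ and $(k,\tilde s)$ are inner, with $s<\tilde s$. Let $\tilde t\ge\tilde s$ be the turning point of the second. The function $e^\sigma G_k'(\sigma)$ is nonnegative at $s$ and at $\tilde s$, and negative somewhere between them. So there are points $s<r_1<r_2<\tilde s$ with $\mathcal LG_k(r_1)<0<\mathcal LG_k(r_2)$. Also $\mathcal LG_k(\tilde t)\le0$.

On $(0,\tilde t\,]$, the function $\mathcal LG_k$ has the sign of $Q-T_k$, where
$$Q(\sigma)=\sum_{i\ne k}T_i\,q_{d_i-d_k}(\sigma+d_k).$$
Thus $Q$ attains its maximum over $[r_1,\tilde t\,]$ at an interior point, where $Q'=0$ and $Q''\le0$. But lemma 4.3(5), summed over $i$, gives $Q''+\gamma(\sigma+d_k)Q'>0$. This is a contradiction. *Q.E.D.*

Next we compare different branches through an auxiliary function with lowered offsets. A related comparison for three units is made in (Okahara and Kobayashi, 2026, lemma 6).

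**Lemma 5.4** *Let $(l,\tilde s)$ be inner. Then $G_0(0)<1$. If $k\ne l$ is a unit with $d_k\le d_l$, then $T_k<T_l$ and $G_k<1$ on $[0,\tilde s]$.*

Proof: Let $\tilde t$ be the turning point. By (8), the monotonicity of $\psi_-$ and lemma 4.3(2),
$$T_l\psi_+(\tilde t+d_l)\ge T_k\psi_-(\tilde t+d_k)>T_k\psi_+(\tilde t+d_l)>0.$$
Hence $T_k<T_l$. To treat $G_0$ at the same time, we allow $k=0$, with the conventions $T_0=0$ and $d_0=d_l$.

By (4), $G_k(\tilde s)<G_l(\tilde s)=1$. Now fix $s\in[0,\tilde s)$ and put
$$e_i=s+d_i,\qquad\tau=\tilde s-s,\qquad\tau_1=\tilde t-s.$$
Then $0\le e_k\le e_l$, $0<\tau\le\tau_1$ and $\tau_1+e_l<\sigma_*$. Define
$$H(\sigma)=(T_l-T_k)X_+(\sigma)+T_kY(\sigma+e_k)+\sum_{i\ne k,l}T_iX_-(\sigma+e_i).$$
It satisfies
$$H(\sigma)-G_l(s+\sigma)=(T_l-T_k)X_+(\sigma)+T_kX_+(\sigma+e_k)-T_lX_+(\sigma+e_l).$$
Since $X_+$ increases, $X_+'$ decreases, and $\psi_+$ decreases on $(0,\sigma_*)$, this identity gives
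$$H(\tau)\le G_l(\tilde s)=1,\qquad H'(\tau)\ge G_l'(\tilde s)\ge0,\qquad\mathcal LH(\tau_1)\le\mathcal LG_l(\tilde t)\le0.\tag{9}$$

By parts 1 and 3 of lemma 4.3, the function
$$\frac{\mathcal LH(\sigma)}{\psi_+(\sigma)}=-(T_l-T_k)+T_k\frac{m(\sigma+e_k)}{\psi_+(\sigma)}+\sum_{i\ne k,l}T_i\,q_{e_i}(\sigma)$$
is strictly increasing on $(0,\tau_1]$. Here at least one nonconstant term is present because $N\ge2$. By (9), $\mathcal LH<0$ on $(0,\tau_1)$. So $e^\sigma H'$ is strictly decreasing there, and $H'(\tau)\ge0$ implies $H'>0$ on $(0,\tau)$. Therefore $H(0)<H(\tau)\le1$.

Finally,
$$H(0)-G_k(s)=(T_l-T_k)+T_kX_-(e_k)-T_lX_-(e_l)\ge0,$$
because $X_-(e_l)\le X_-(e_k)\le1$. Hence $G_k(s)<1$. *Q.E.D.*

**Lemma 5.5** *Two different units cannot both lead inner equilibria.*

Proof: Suppose that $(k,s)$ and $(l,\tilde s)$ are inner, with $k\ne l$ and turning points $t$ and $\tilde t$. Label them so that $d_k\le d_l$. Lemma 5.4 gives $\tilde s<s\le t$.

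By (8), the inequality $T_l\psi_-(\sigma+d_l)\le T_k\psi_+(\sigma+d_k)$ holds at $\sigma=t$. By lemma 4.3(1), it holds on all of $(0,t]$. With lemma 4.3(2), we get on this interval
$$T_l\psi_+(\sigma+d_l)<T_l\psi_-(\sigma+d_l)\le T_k\psi_+(\sigma+d_k)<T_k\psi_-(\sigma+d_k).$$
Thus $\mathcal LG_l>0$ on $(0,t]$. Since $\mathcal LG_l(\tilde t)\le0$, it follows that $\tilde t>t$. Since $G_l'(\tilde s)\ge0$, it also follows that $G_l'(t)>0$.

For all $\sigma>0$,
$$\mathcal L(G_k+G_l)(\sigma)=T_km(\sigma+d_k)+T_lm(\sigma+d_l)+2\sum_{i\ne k,l}T_i\psi_-(\sigma+d_i)>0.$$
So $G_k'+G_l'$, which is positive at $t$, is still positive at $\tilde t$. As $G_l'(\tilde t)=0$, we have $G_k'(\tilde t)>G_l'(\tilde t)$. By (4), this means
$$T_k\Delta'(\tilde t+d_k)>T_l\Delta'(\tilde t+d_l).\tag{10}$$

On the other hand, $\tilde t+d_k\le\tilde t+d_l<\sigma_*$, and (8) for the unit $l$ gives
$$0<T_k\psi_+(\tilde t+d_k)<T_k\psi_-(\tilde t+d_k)\le T_l\psi_+(\tilde t+d_l).$$
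Since $\Delta'/\psi_+$ is positive and increasing, $T_k\Delta'(\tilde t+d_k)<T_l\Delta'(\tilde t+d_l)$. This contradicts (10). *Q.E.D.*

These lemmas yield the main result.

**Theorem 5.6** *For any $N\ge2$, any temperatures $T_i>0$ and any biases $h_i$, the biased ISM (1) has at most $N+1$ weakly stable equilibria. More precisely:*

1. *Each unit $k$ leads at most one outer equilibrium, and none if $T_k\ge1$.*
2. *There is at most one inner equilibrium, and it satisfies $w_i<2T_i$ for all $i$.*
3. *A stable inner equilibrium requires $\sum_iT_i>1$. If $\sum_iT_i\le1$, at most $N$ equilibria are stable.*

Proof: Part 1 follows from the definition and from $T_k<w_k<1$.

By lemmas 5.3 and 5.5, at most one inner equilibrium has a leader. If one does, lemma 5.4 shows that the decreasing function $G_0$ stays below $1$, so the leaderless equilibrium is absent. An inner equilibrium $(k,s)$ has $s+d_k<\sigma_*$ by lemma 5.2, and hence $w_k<2T_k$. Every unit that is not a leader has $w_i\le T_i$. This proves part 2.

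For part 3, a leaderless equilibrium has $1=\sum_i w_i\le\sum_iT_i$. Equality would give $B=I-\mathbf v\mathbf v^\top$ in the proof of lemma 5.1, and then $\rho(J)=1$.

Now let $(k,s)$ be inner, with turning point $t$. Write $X_+(t+d_k)=1+a$ and $X_-(t+d_i)=1-b_i$ for $i\ne k$. Put $p=T_k(1+a)/a$ and $p_i=T_i(1-b_i)/b_i$. By (3), the conditions $G_k'(t)=0$ and $G_k''(t)\le0$ become
$$\sum_{i\ne k}p_i=p,\qquad\sum_{i\ne k}\frac{p_i}{b_i^2}\le\frac p{a^2}.$$
The Cauchy–Schwarz inequality then gives $\sum_{i\ne k}p_ib_i^2\ge pa^2$, and so
$$\sum_{i\ne k}T_ib_i>\sum_{i\ne k}p_ib_i^2\ge pa^2>T_ka.$$
Consequently,
$$1\le G_k(t)=\sum_iT_i+T_ka-\sum_{i\ne k}T_ib_i<\sum_iT_i.$$
*Q.E.D.*

For every $N\ge3$, the unbiased ISM attains the bound $N+1$ in a known temperature window, which is recovered in theorem 6.2. The threshold in part 3 for a stable inner equilibrium is also exact. Indeed, if $\sum_jT_j>1$, the biases $h_i=\ln T_i$ make $w_i=T_i/\sum_jT_j$ a stable leaderless equilibrium.

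Because marginal equilibria are counted, standard arguments turn the theorem into a statement about typical orbits.

**Corollary 5.7** *Every orbit of (1) converges. There is a set of at most $N+1$ points that contains the limit of Lebesgue almost every orbit.*

Proof: As in the concave-convex procedure of Yuille and Rangarajan (2003), $\mathbf F(\mathbf w)$ minimizes $E(\mathbf u)+\sum_i(u_i-w_i)^2/(2T_i)$ over $\mathbf u$ in the simplex. Hence
$$E(\mathbf F(\mathbf w))+\sum_i\frac{(F_i(\mathbf w)-w_i)^2}{2T_i}\le E(\mathbf w).$$
Since $E$ is bounded, the steps of an orbit tend to zero. Its limit set is therefore connected and consists of fixed points. By lemma 4.1, it is a single point.

At every point, the kernel of the Jacobian of $\mathbf F$ is spanned by $(T_1,\dots,T_N)$, which is not tangent to the simplex. For a $C^1$ self-map of a manifold with everywhere invertible derivative, the initial points whose orbits converge to a fixed point of spectral radius greater than $1$ form a null set (Lee et al., 2019). Theorem 5.6 completes the proof. *Q.E.D.*

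**Corollary 5.8** *Let $\mu_1,\dots,\mu_N$ be nonzero, pairwise orthogonal vectors, and let $\alpha_i>0$. Then $\Phi(z)=\sum_i\alpha_i\exp(-\|z-\mu_i\|^2/2)$ has at most $N+1$ local maxima.*

Proof: Let $P$ be the matrix with columns $\mu_i$, and let $w_i$ be the share of the $i$-th term in $\Phi(z)$. At a critical point, $z=P\mathbf w$. So $\mathbf w$ determines $z$, and it is a fixed point of (1) with $T_i=\|\mu_i\|^{-2}$ and $h_i=\ln\alpha_i-\|\mu_i\|^2/2$. The Hessian of $\ln\Phi$ is $PCP^\top-I$, and $PCP^\top$ has the same nonzero eigenvalues as $CP^\top P=J$. A local maximum therefore gives a weakly stable fixed point. *Q.E.D.*

For $N=3$, this corresponds to the acute triangle case of the theorem of Okahara and Kobayashi (2026).

## 6 Critical temperatures for coexistence of stable equilibria

In this section all units have the same temperature $T=1/\beta$, and the biases remain free. For $j\ge2$ define
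$$R_j=X_++(j-1)X_-,\qquad\beta_j=\min_{\sigma\ge0}R_j(\sigma),\qquad T_*(j)=1/\beta_j.$$
By lemma 4.1, $T_*(j)$ is the supremum of the temperatures at which the unbiased ISM with $j$ units has an equilibrium with exactly one large coordinate. It is the critical temperature approximated in (Tiňo, 2007), and the spinodal temperature of the Potts model (Cuff et al., 2012). For example, $\beta_3\approx2.7456$.

**Lemma 6.1** *We have $Y'>0$, and the function $K=Y+Y'/(1+Y')$ exceeds $18/7$ on $(0,\infty)$. Moreover,*
$$2=\beta_2<\tfrac{18}7<\beta_3<\beta_4<\cdots,\qquad\text{and}\qquad\beta_j<j\ \text{ for }j\ge3.$$

Proof: From $Y'(0)=4/3$ and $\mathcal LY>0$ we get $Y'>0$, and hence $\beta_2=2$. Since $Y''>-Y'$, we have $K'=Y'+Y''/(1+Y')^2>0$. Also $K(0)=18/7$.

For $j\ge3$ we have $R_j(0)=j$ and $R_j'(0+)=-\infty$. So $\beta_j<j$, and the minimum is attained at a positive $\sigma$. The numbers $\beta_j$ increase strictly because $R_{j+1}>R_j$. At the minimizer of $R_3=Y+X_-$ we have $Y'=X_-/(1-X_-)$. Therefore $\beta_3=K(\sigma)>18/7$. *Q.E.D.*

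**Theorem 6.2** *Let $N\ge3$, and let all units have temperature $T$. Define*
$$T_c(2)=\frac12,\qquad T_c(3)=\frac7{18},\qquad T_c(n)=T_*(n-1)\quad(n\ge4).$$

1. *For $2\le n\le N$, some bias gives at least $n$ stable equilibria if and only if $T<T_c(n)$.*
2. *Some bias gives $N+1$ stable equilibria if and only if $1/N<T<T_*(N)$. In this range the zero bias does so.*

Proof: Order the units so that $0=d_1\le\dots\le d_N$. Put $g_k=G_k/T$, so that the equilibrium equations become $g_k(s)=\beta$.

*Necessity for $n=2$.* The contraction argument of (Tiňo, 2007, theorem 5.4) is unaffected by biases. The absolute row sums of the Jacobian are $2F_i(1-F_i)/T\le1/(2T)$, so the fixed point is unique for $T>1/2$. Two stable equilibria at $T=1/2$ would persist at a slightly higher temperature, so they are excluded as well.

*Necessity for $n\ge4$.* If a unit $j\ge2$ leads a stable equilibrium $(j,s)$, then
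$$\beta=g_j(s)\ge R_j(s+d_j)\ge\beta_j.$$
Equality throughout would force $j=N$, all offsets zero and $g_j'(s)=0$, contrary to stability. Hence
$$\beta>\beta_j\quad\text{whenever a unit }j\ge2\text{ leads a stable equilibrium.}\tag{11}$$
By theorem 5.6, any $n$ stable equilibria have at least $n-1$ different leaders. One of these has index at least $n-1$, so $\beta>\beta_{n-1}$. For $n=N+1$, theorem 5.6(3) also gives $NT>1$.

*Necessity for $n=3$.* Suppose that $\beta\le18/7$ and that three equilibria are stable. By (11), only units 1 and 2 can lead them. So each of these units leads a stable outer equilibrium, and the third equilibrium is inner. Unit 2 cannot lead the inner one, since lemma 5.4 would then give $T_1<T_2$.

By (4), we have $g_0\le g_1\le g_2$ and $g_2'\le g_1'$. Since $\psi_-(\sigma)\ge\psi_-(\sigma+d_2)>\psi_+(\sigma+d_2)$, we also have $\mathcal Lg_2>0$. We claim that for some $t\ge0$,
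$$g_1(t)\ge\beta\qquad\text{and}\qquad g_2\ge\beta\ \text{ on }[0,t].\tag{12}$$
If the inner equilibrium is leaderless, take $t$ to be the root of $g_0=\beta$. Otherwise take its turning point. Then $g_2(t)\ge g_1(t)\ge\beta$ and $g_2'(t)\le0$, so $\mathcal Lg_2>0$ shows that $g_2$ decreases on $[0,t]$. This proves (12).

Just to the left of its stable root, $g_2$ is below $\beta$. Let $r$ be such a point. By (12), $r>t$. The average $M=(g_1+g_2)/2$ satisfies $M(t)\ge\beta>M(r)$, so there is $s\in(t,r)$ with $M(s)<\beta$ and $M'(s)<0$.

Write $Y_j=Y(s+d_j)$ and $Y_j'=Y'(s+d_j)$ for $j=1,2$. Write $x_i=X_-(s+d_i)$ for $i\ge3$, and $y=\sum_{i\ge3}x_i$. Then $M(s)=(Y_1+Y_2)/2+y$, so $y<\beta-2<1$. The inequality $M'(s)<0$ gives
$$\frac{Y_1'+Y_2'}2<\sum_{i\ge3}\frac{x_i}{1-x_i}\le\frac y{1-y}.$$
Apply the increasing concave function $u\mapsto u/(1+u)$. We obtain
$$y>\frac12\Big(\frac{Y_1'}{1+Y_1'}+\frac{Y_2'}{1+Y_2'}\Big).$$
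By lemma 6.1,
$$\beta>M(s)>\frac{K(s+d_1)+K(s+d_2)}2>\frac{18}7,$$
which is a contradiction.

*Sufficiency.* Suppose that $j\ge2$ units have offset zero. Then $g_1=\dots=g_j$ and $\mathcal Lg_1>0$. If $\min g_1<\beta$, then $g_1'$ is positive somewhere before the largest root of $g_1=\beta$, and hence at that root. This gives $j$ stable equilibria. If also $g_0(0)>\beta$, lemma 5.1 gives one more.

All these equilibria come from simple positive roots. They persist when further units with sufficiently large offsets are added, because such units change the functions $g_k$ and their derivatives by arbitrarily little. It is therefore enough to construct examples with at most $N$ units. There are three cases.

(a) Let $n\le N$ and $\beta>\beta_n$. Then $n$ unbiased units have at least $n$ stable equilibria. This settles $n=2$. For $3\le n\le N$, it covers all $\beta\ge n$.

(b) Let $4\le n\le N+1$ and $\beta_{n-1}<\beta<n-1$. Then $n-1$ unbiased units have $n$ stable equilibria. In particular, this completes part 2.

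(c) The remaining case is $3\le n\le N$ and $n-1\le\beta<n$, with $\beta>18/7$ if $n=3$. Take $n-1$ units of offset zero and one unit of offset $d$, where $X_-(d)=y\in(0,1)$. Then $g_0(0)=g_1(0)=n-1+y$. We need to choose $y>\beta-n+1$ so that $\min g_1<\beta$.

If $\beta=n-1$, then $n\ge4$, and $\min g_1\le\beta_{n-1}+y<\beta$ for small $y$.

If $\beta>n-1$, start with $y=\beta-n+1$, for which $g_1(0)=\beta$. For $n\ge4$ we have $g_1'(0+)=-\infty$. For $n=3$ we have $y>4/7$, so $g_1'(0+)=4/3-y/(1-y)<0$. In both cases $\min g_1<\beta$, and this remains true after a small increase of $y$. *Q.E.D.*

For $N=3$, the inverse temperatures $2$, $18/7$, $\beta_3$ and $3$ are the cusp, butterfly, crossing and umbilic values of Külske and Meißner (2020). Theorem 6.2 shows that adding units never raises the temperatures at which two, three or four stable equilibria first become possible. More generally, it gives a bound that depends on the temperature alone.

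**Corollary 6.3** *Fix a common temperature $T<T_*(3)$. The maximum number of stable equilibria over all dimensions and all biases is $\lceil\Lambda\rceil+1$, where*
$$\Lambda=\max_{\sigma\ge0}\frac{1/T-X_+(\sigma)}{X_-(\sigma)}.$$
*As $T\to0$, this number is asymptotic to $Te^{1/T-1}$.*

Proof: By theorems 5.6 and 6.2, at least $n\ge4$ stable equilibria occur in some dimension if and only if $\beta_{n-1}<\beta$. This is equivalent to $n-2<\Lambda$, and it holds for $n=4$ by assumption. The largest such $n$ is $\lceil\Lambda\rceil+1$.

With $x=X_+(\sigma)$ and $y=X_-(\sigma)$ we have $xe^{-x}=ye^{-y}$. The quantity being maximized is therefore $(\beta-x)e^{x-y}/x$. At $x=\beta-1$ it is asymptotic to $e^{\beta-1}/\beta$. For $x\ge\beta-\sqrt\beta$ it is at most $e^{\beta-1}/(\beta-\sqrt\beta)$. For $1\le x\le\beta-\sqrt\beta$ it is at most $\beta e^{\beta-\sqrt\beta}$, which is of smaller order. *Q.E.D.*

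## 7 Conclusions

The bound of $N+1$ stable equilibria, familiar from symmetric iterative softmax, holds for arbitrary biases and arbitrary positive unit temperatures. The equilibria in the directions of the vertices are replaced by at most one outer equilibrium per unit. The maximum entropy equilibrium is replaced by at most one inner equilibrium, which can be stable only if the temperatures sum to more than one.

At a common temperature and for $N\ge3$, we found the exact range in which each number of stable equilibria can be reached. In particular, no bias widens the window $1/N<T<T_*(N)$ in which $N+1$ of them coexist.

The results concern stable equilibria of the autonomous map (1). They cover a SONN step with frozen learning rates, but they do not describe the intermittent search produced by changing rates. For Gaussian mixtures they settle the case of orthogonal means, and make no claim about means in general position.
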